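\documentclass[12pt,oneside]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dint}{\,{\rm d}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\renewcommand{\rho}{\varrho}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title[A smoothness threshold for random points]{A smoothness threshold for the optimality of random points on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare $n$ independent uniform function evaluations with optimal linear
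information for $L_2$-approximation in isotropic Hilbert spaces on the
$d$-torus, whose smoothness at frequency $t$ is a non-decreasing function
$s(t)>d/2$. If $s(t^2)=O(s(t))$, the oversampling factor of random points has
the exact order $1+\log(n)/s(n)^d$, and it tends to one in probability if and
only if $s(n)^d/\log n\to\infty$. The sufficiency needs no growth restriction
and covers Gevrey and analytic classes. For the proof, we show that a random
Fourier matrix with frequencies in a dilate of a fixed ball, or of a more
general set, has smallest singular value $\exp(-\Theta((\log n)^{1/d}))$ with
high probability, at every fixed oversampling factor larger than one.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a function from a class $F$ is to be recovered from
$N_n(f)=(f(x_1),\dots,f(x_n))$, where the points are independent and uniformly
distributed. The smallest worst case error that can be reached with these data
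is the radius of information $r(N_n)$. Hinrichs, Krieg, Novak, Prochno and
Ullrich \cite{HKNPU} compared it with the radius $r(N_n^*)$ of optimally placed
points. For $L_q$-approximation in the Sobolev space $W_p^s([0,1]^d)$ with
$p\le q$ and $s>d/p$, they obtained
\begin{equation}\label{eq:source}
 \E[r(N_n)]\asymp r\big(N^*_{n/\log n}\big).
\end{equation}
For $p>q$ there is no such loss, as Krieg and Sonnleitner \cite{KS} proved
later. The oversampling factor $\log n$ in \eqref{eq:source} is the same for
every $s$. Its cause, the largest hole in the point set, is present no matter
how smooth the functions are. This leads to our question:
\begin{center}
How much smoothness does it take to remove the logarithm?
\end{center}

We answer it for $p=q=2$ on the torus $\T^d=\R^d/\Z^d$. Let
$s\colon[1,\infty)\to(d/2,\infty)$ be non-decreasing and put
\[
 \omega(t)=\exp\Big(\int_1^t s(u)\,\frac{{\rm d}u}{u}\Big)\quad(t\ge1),
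 \qquad \omega(t)=1\quad(0\le t\le1).
\]
From now on, $F$ is the unit ball of the Hilbert space $H$ of continuous
functions with
\[
 \norm{f}_H^2=\sum_{m\in\Z^d}\omega(|m|)^2\,|\widehat f(m)|^2<\infty .
\]
A constant $s$ gives a Sobolev space, while $s(t)=d\,t^\gamma$ gives a Gevrey
class for $0<\gamma<1$ and a class of analytic functions for $\gamma=1$. In
this Hilbert space setting,
\begin{equation}\label{eq:radius}
 r(N_n)=\inf_{\Psi}\sup_{f\in F}\norm{f-\Psi(N_n(f))}_2
 =\sup\big\{\norm{f}_2 : f\in F,\ N_n(f)=0\big\},
\end{equation}
and the interpolant of minimal norm is an optimal algorithm, see
\cite[Section~4.2]{NW}. The radius is the same for real and for complex
functions. We use complex ones.

The smoother the class, the more sensitive the error is to a change of $n$. We
therefore compare numbers of measurements instead of errors. Let $v_d$ be the
volume of the Euclidean unit ball. For $0<r\le1$, put $\nu(r)=v_dt^d$, where
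$t\ge1$ solves $\omega(t)=1/r$. Optimal linear information consists of the
Fourier coefficients of lowest frequency. So $(1+o(1))\,\nu(r)$ linear
functionals are necessary and sufficient for the error $r$, as $r\to0$. We
define the \emph{oversampling factors}
\[
 \lambda_n=\frac{n}{\nu(r(N_n))},\qquad
 \overline\lambda_n=\frac{n}{\nu(\E[r(N_n)])},\qquad
 \lambda_n^*=\frac{n}{\nu(r(N_n^*))}.
\]
The first one is random. Since function values are linear functionals, all
three are at least $1-o(1)$, whatever the points are.

Our main result, Theorem~\ref{thm:main}, locates a threshold at
$s(n)\asymp(\log n)^{1/d}$. For the model case $s(t)=d+(\log t)^\alpha$ with
$\alpha>0$, it says that $\lambda_n^*\to1$, whereas with high probability
\[
 \begin{cases}
 \ \lambda_n\asymp(\log n)^{1-\alpha d} & \text{if}\quad \alpha<1/d,\\
 \ 1+c\le\lambda_n\le C & \text{if}\quad \alpha=1/d,\\
 \ \lambda_n=1+o(1) & \text{if}\quad \alpha>1/d,
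 \end{cases}
\]
with constants $c,C>0$. The first two lines show how far the logarithm in
\eqref{eq:source} can be reduced. In the third case, and likewise for Gevrey and
analytic classes, a random function value is asymptotically worth as much as an
optimal linear measurement.

The best earlier bound that we know for these classes is $\lambda_n=O(\log n)$
with high probability. It follows from the least squares estimates of Krieg and
Ullrich \cite{KU21} and Ullrich \cite{U20}, see also the surveys
\cite{KU26,SU}. Sampling inequalities for infinitely smooth functions, such as
those of Rieger and Zwicknagl \cite{RZ}, depend on the covering radius, which
also carries the logarithm. Bounded oversampling \cite{DKU}, and oversampling
close to one \cite{BSU}, can be reached by discarding most of a larger random
sample, but the remaining points are then no longer independent.

We write $a\preccurlyeq b$ if $a\le Cb$, and $a\asymp b$ if this holds in both
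directions. The positive constants $c,C$ may change from line to line. They may
depend on $d$, on the function $s$, and on the data that a statement fixes at
its beginning. ``With high probability'' means with probability tending to one.
We put $e(u)=\exp(2\pi iu)$ and $Q_R=[-R/2,R/2]^d$. Further, $B_R$ is the closed
centered ball of radius $R$, and $|\cdot|$ is the Euclidean norm of a vector or
the Lebesgue measure of a set.

\section{Trigonometric polynomials at uniformly distributed points}

We start with a finite-dimensional problem. A space of trigonometric polynomials
of dimension $D$ is determined almost surely by $D$ random points \cite{BG04},
and it is determined stably by $O(D\log D)$ random points \cite{CDL}. We need to
know how unstable the problem is if the number of points is only slightly larger
than $D$.

\begin{thm}\label{thm:matrix}
Let $\Omega\subset\R^d$ be compact with non-empty interior and let
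$\rho>|\Omega|$. Let $x_1,\dots,x_n$ be independent and uniformly distributed
in $\T^d$, where $n=\lceil\rho k^d\rceil$, and put
\[
 V_k=n^{-1/2}\big(e(m\cdot x_i)\big)_{i\le n,\ m\in k\Omega\cap\Z^d}.
\]
There are $c,C>0$, depending only on $\Omega$ and $\rho$, such that with high
probability as $k\to\infty$,
\[
 \exp\big(-C(\log n)^{1/d}\big)\le\min_{|a|=1}|V_ka|
 \le\exp\big(-c(\log n)^{1/d}\big).
\]
\end{thm}

If the boundary of $\Omega$ is a null set, then $V_k$ has $(|\Omega|+o(1))k^d$
columns. The theorem then covers every fixed oversampling factor larger than
one. The instability is polynomial in $n$ for $d=1$ and subpolynomial for
$d\ge2$.

The proof is local, and we rescale so that the frequencies lie in $\Omega$. Let
$\cB_\Omega$ be the space of bounded continuous functions on $\R^d$ whose
spectrum, that is, the support of the Fourier transform, lies in $\Omega$. If
$g(x)=\int e(\xi\cdot x)\dint\mu(\xi)$, we write $\norm{g}_A$ for the total
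variation of $\mu$. The first two lemmas are of a standard kind.

\begin{lemma}\label{lem:peak}
Let $\eps>0$. There is $c>0$ such that for all large $R$ there is a
non-negative $\phi\in\cB_{B_\eps}$ with $\phi(0)=\norm{\phi}_A=1$, with
$\phi\ge1/2$ on $B_c$, and with
\[
 \phi(x)\le e^{-cR}(1+|x|)^{-d-1}\qquad\text{if }\ \norm{x}_\infty\ge R/2 .
\]
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\eps R/(2\sqrt d)\rfloor$ and
$a=\pi\eps/(\sqrt d\,\ell)\ge2\pi/R$, and put
$\phi(x)=\prod_{j\le d}(\sin(ax_j)/(ax_j))^{2\ell}$. This is the Fourier
transform of a probability measure on $B_\eps$. In particular,
$|\nabla\phi|\le2\pi\eps$. If $\norm{x}_\infty\ge R/2$ and $2\ell\ge d+1$, then
$\phi(x)\le\pi^{-2\ell}(2\norm{x}_\infty/R)^{-d-1}$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:dim}
Let $\Omega$ be compact and $\rho_1>|\Omega|$. There is $\delta\in(0,1/4]$ such
that for all large $S$ there is a space $W$ of continuous functions with
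$\dim W\le\rho_1S^d$ and the following property. For every $f\in\cB_\Omega$
with $\norm f_\infty\le1$ there is $P\in W$ with $|f-P|\le e^{-2\delta S}$ on
$Q_S$.
\end{lemma}

\begin{proof}
Choose $\eps>0$ with $(1+\eps)^d|\Omega+B_{2\eps}|\le\rho_1$ and let
$L=(1+\eps)S$. Take $\phi$ from Lemma~\ref{lem:peak} with $R=\eps S$ and put
$w=\mathbf 1_{Q_L}*\phi/\int\phi$. Then $w\ge0$, the $L\Z^d$-translates of $w$
sum to one, and $1-w\le Ce^{-cS}$ on $Q_S$. The function
\[
 P=\sum_{m\in\Z^d}(fw)(\cdot+Lm)
\]
satisfies $|f-P|\le2(1-w)$. It is a trigonometric polynomial with frequencies in
$(\Omega+B_\eps)\cap L^{-1}\Z^d$. For large $S$, this set has at most
$L^d|\Omega+B_{2\eps}|\le\rho_1S^d$ elements.
\end{proof}

The exponent $\delta$ may be very small if $\rho_1$ is close to $|\Omega|$. So
we need to know that a function which is large at the origin stays above
$e^{-\delta S}$ on most of $Q_S$, for a prescribed $\delta$. At a given scale
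this is false, by Lemma~\ref{lem:peak}. However, it can fail only at boundedly
many dyadic scales. The reason is the classical convergence of the logarithmic
integral, see \cite{Ko}.

\begin{lemma}\label{lem:scale}
Let $\Omega$ be compact and $\theta,\delta,\eta\in(0,1)$. There is $J\in\N$ with
the following property. If $R\ge2^J$ and $f\in\cB_\Omega$ satisfies
$\norm f_\infty\le1$ and $|f(0)|\ge\theta$, then for some
$S\in\{2^{-j}R:0\le j<J\}$,
\begin{equation}\label{eq:sublevel}
 \big|\{x\in Q_S:|f(x)|\le e^{-\delta S}\}\big|\le\eta S^d .
\end{equation}
\end{lemma}

\begin{proof}
Let $a=1+2\pi\max_{\xi\in\Omega}|\xi|$. For a unit vector $u$, the function
$g(t)=f(tu)$ extends to an entire function with
$|g(z)|\le e^{a|\operatorname{Im}z|}$ and, by Bernstein's inequality,
$|g'(z)|\le ae^{a|\operatorname{Im}z|}$. For $y=\theta/(4a)$ we get
$|g(iy)|\ge\theta-(e^{ay}-1)\ge\theta/2$. The Poisson inequality for the bounded
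analytic function $e^{iaz}g(z)$ in the upper half-plane yields
\[
 \frac1\pi\int_\R\frac{y}{t^2+y^2}\,\log\frac1{|g(t)|}\dint t
 \le ay+\log\frac2\theta .
\]
The integrand is non-negative and $y\le1$. We integrate over $u$ and use polar
coordinates together with $|x|^{d-1}(1+|x|^2)\le(1+|x|)^{d+1}$. This gives
\[
 \int_{\R^d}(1+|x|)^{-d-1}\log\frac1{|f(x)|}\dint x\le C .
\]
For fixed $x$, the sum of $S^{-d-1}$ over those of our $J$ scales with
$x\in Q_S$ is at most $C(1+|x|)^{-d-1}$. Hence
\[
 \sum_S S^{-d-1}\int_{Q_S}\log\frac1{|f(x)|}\dint x\le C_0,
\]
where $C_0$ depends only on $\Omega$ and $\theta$. One of the terms is at most
$C_0/J$. If $J\ge C_0/(\delta\eta)$, Markov's inequality gives
\eqref{eq:sublevel} for this scale.
\end{proof}

We now bring in the random points. The union bound in the next proof is the
sample compression argument of Littlestone and Warmuth, see \cite{FW}. A maximum
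over the empty set is zero.

\begin{lemma}\label{lem:local}
Let $\Omega$ be compact, $\rho_0>|\Omega|$ and $\theta\in(0,1)$. There are
$c,C>0$ such that the following holds. Let $X$ consist of $n$ independent
uniform points in $Q_k$, where $\rho=n/k^d\ge\rho_0$, and let $C\le R\le k$.
With probability at least $1-C\exp(-c\rho R^d)$,
\[
 |f(0)|\le\theta\norm f_\infty+e^{R/2}\max_{x\in X\cap Q_R}|f(x)|
 \qquad\text{for all } f\in\cB_\Omega .
\]
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $\rho_1=(1-3\gamma)\rho_0>|\Omega|$. Take $\delta$ from
Lemma~\ref{lem:dim}, put $\eta=(2e)^{-1/(2\gamma)}$, and take $J$ from
Lemma~\ref{lem:scale}. Fix one of the scales $S=2^{-j}R$ with $0\le j<J$. It is
as large as we wish if $C$ is large. Let $W$ be the space from
Lemma~\ref{lem:dim} and $D=\dim W$. Let $\mathcal G$ be the set of all
$f\in\cB_\Omega$ with $\norm f_\infty\le1$ that satisfy \eqref{eq:sublevel}. We
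say that the scale $S$ \emph{fails} if some $f\in\mathcal G$ satisfies
$|f|<e^{-2\delta S}$ on $X\cap Q_S$.

By the Chernoff bound, the number $K$ of points in $Q_S$ is at least
$(1-\gamma)\rho S^d$, except with probability at most
$\exp(-\gamma^2\rho S^d/2)$. We condition on such a value of $K$. Then
$D\le(1-2\gamma)K$, and the points $y_1,\dots,y_K$ in $Q_S$ are independent and
uniform. There is always a set $I\subset\{1,\dots,K\}$ with at most $D$ elements
such that
\begin{equation}\label{eq:fekete}
 \max_{i\le K}|P(y_i)|\le D\max_{i\in I}|P(y_i)|\qquad\text{for all }P\in W.
\end{equation}
Indeed, among the evaluation functionals on $W$ at $y_1,\dots,y_K$, choose a
basis of their span whose determinant has maximal modulus, and apply Cramer's
rule.

For a fixed $I$ with at most $D$ elements, let $E_I$ be the event that
\eqref{eq:fekete} holds and that some $f\in\mathcal G$ satisfies
$|f(y_i)|<e^{-2\delta S}$ for all $i\in I$. Condition on $(y_i)_{i\in I}$. If
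such an $f$ exists, fix one, together with its approximation $P\in W$. This
choice does not involve the other points. On $E_I$, we have for all $i\le K$
that
\[
 |f(y_i)|\le e^{-2\delta S}+|P(y_i)|\le(1+2D)\,e^{-2\delta S}\le e^{-\delta S}.
\]
By \eqref{eq:sublevel} and independence,
$\PP[E_I]\le\eta^{K-D}\le(2e)^{-K}$. There are at most $2^K$ sets $I$, and one
of the events $E_I$ occurs if $S$ fails. So the conditional probability of
failure is at most $e^{-K}$.

It follows that no scale fails with probability at least
$1-2J\exp(-c\rho R^d)$. Assume this and let $\norm f_\infty=1$ and
$|f(0)|\ge\theta$. By Lemma~\ref{lem:scale}, $f$ belongs to $\mathcal G$ for one
of the scales. Thus $|f(x)|\ge e^{-2\delta S}\ge e^{-R/2}$ for some
$x\in X\cap Q_R$, and the claim follows.
\end{proof}

We pass from this local estimate to the $L_2$-norm by enlarging the spectrum a
little, a device that goes back to Beurling, see \cite{OU}. For a discrete set
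$X\subset\R^d$, let
\[
 M_Rf(y)=\max\big\{|f(x)|:x\in X,\ \norm{x-y}_\infty\le R\big\}.
\]
The $L_2$-norm of a periodic function is taken with respect to the normalized
measure on a period cube.

\begin{prop}\label{prop:norming}
Let $\Omega$ be compact and $\rho_0>|\Omega|$. There are $c,C>0$ such that the
following holds. Let $x_1,\dots,x_n$ be independent and uniform in $\T^d$, let
$\rho=n/k^d\ge\rho_0$ and $C\le R\le k$. With probability at least
$1-Cn\exp(-c\rho R^d)$, the set $X=\{kx_1,\dots,kx_n\}+k\Z^d$ satisfies
\begin{equation}\label{eq:norming}
 \norm f_2\le e^R\,\norm{M_Rf}_2
\end{equation}
for all $j\in\N$ and all $jk\Z^d$-periodic $f\in\cB_\Omega$.
\end{prop}

\begin{proof}
We use the Peetre maximal function $f^*(y)=\sup_x(1+|x-y|)^{-d-1}|f(x)|$. There
is a Schwartz function $\Phi$ with $f=f*\Phi$ for all $f\in\cB_\Omega$. Hence
\[
 |\nabla f(y)|\le Cf^*(y)\qquad\text{and}\qquad
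 f^*(y)\le C\int_{\R^d}|f(z)|\,(1+|z-y|)^{-d-1}\dint z .
\]
In particular, $\norm{f^*}_2\le C_*\norm f_2$ for periodic $f$, with a constant
$C_*$ that does not depend on the period. Also, $f^*(y')\le Cf^*(y)$ if
$\norm{y-y'}_\infty\le1$.

Choose $\eps>0$ such that $\Omega'=\Omega+B_\eps$ has measure less than
$\rho_0$. Fix a Schwartz function $w$ with spectrum in $B_\eps$ and
$w(0)=\norm w_\infty=1$. Let $\theta\in(0,1)$ and consider the grid
$(k/\lceil k/\theta\rceil)\Z^d$. It has at most $Cn$ points modulo $k\Z^d$, with
$C$ depending on $\theta$. For every grid point $y'$, the set $(X-y')\cap Q_k$
consists of $n$ independent uniform points. So, with the stated probability, the
conclusion of Lemma~\ref{lem:local} for $\Omega'$ holds around all grid points.
We apply it to $f(y'+\cdot)\,w\in\cB_{\Omega'}$ and obtain
\[
 |f(y')|\le C\theta f^*(y')+e^{R/2}\max_{x\in X\cap(y'+Q_R)}|f(x)| .
\]
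Every $y\in\R^d$ has a grid point $y'$ with $\norm{y-y'}_\infty\le\theta$. The
gradient bound therefore gives
\[
 |f(y)|\le C'\theta f^*(y)+e^{R/2}M_Rf(y),
\]
where $C'$ does not depend on $\theta$. We fix $\theta$ with
$C'C_*\theta\le1/2$ and take $L_2$-norms. Since $2e^{R/2}\le e^R$ for $R\ge2$,
we arrive at \eqref{eq:norming}.
\end{proof}

The estimates in the other direction use the hole that is also behind
\eqref{eq:source}.

\begin{lemma}\label{lem:hole}
Divide $\T^d$ into $K^d$ cubes of side length $1/K$, where
$K=\lceil(8n/\log n)^{1/d}\rceil$. Let $x_1,\dots,x_n$ be independent with a
common distribution $\mu$. With high probability, uniformly in $\mu$, one of the
cubes contains none of the points.
\end{lemma}

\begin{proof}
The sample can be coupled with a Poisson process of intensity $2n\mu$ that
contains it with high probability. At least half of the cubes have measure at
most $2K^{-d}\le\log(n)/(4n)$. The process misses these cubes independently,
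each with probability at least $n^{-1/2}$, and $K^dn^{-1/2}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
A coefficient vector $a$ corresponds to the $k\Z^d$-periodic function
$f(x)=\sum_m a_m\,e(m\cdot x/k)$ in $\cB_\Omega$, with $\norm f_2=|a|$ and
$|V_ka|^2=\frac1n\sum_i|f(kx_i)|^2$. Since
\[
 \norm{M_Rf}_2^2\le(2R/k)^d\sum_{i\le n}|f(kx_i)|^2\le CR^d\,|V_ka|^2,
\]
the lower bound follows from Proposition~\ref{prop:norming}, with $R$ a large
multiple of $(\log n)^{1/d}$.

For the upper bound, let $X$ be as in that proposition. By
Lemma~\ref{lem:hole}, with high probability $X$ misses the interior of a cube
$y+Q_R$ with $R\asymp(\log n)^{1/d}$. By the Chernoff bound, with high
probability every unit cube contains at most $C\log n$ points of $X$. There is
$\eps>0$ such that for large $k$ we find $\xi\in k^{-1}\Z^d$ with
$\xi+B_\eps\subset\Omega$. With $\phi$ from Lemma~\ref{lem:peak}, put
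\[
 f(x)=e(\xi\cdot x)\sum_{m\in\Z^d}\phi(x-y+km).
\]
This is a $k\Z^d$-periodic element of $\cB_\Omega$ with
$\norm f_2\ge ck^{-d/2}$ and $\sum_i|f(kx_i)|\le Ce^{-cR}\log n$. Its
coefficient vector thus satisfies $|V_ka|\le Ce^{-cR}\log(n)\,|a|$.
\end{proof}

\begin{rem}
The number $|\Omega|$ is Landau's critical density for stable sampling
\cite{La}. Stable sampling on $\R^d$ is impossible with a homogeneous Poisson
process because of its holes, see \cite{BG10}. The proof of
Lemma~\ref{lem:local} applies unchanged to such a process. Letting $R\to\infty$
and using all rational centers, we see that a Poisson process of any intensity
larger than $|\Omega|$ is almost surely a set of uniqueness for $\cB_\Omega$.
Theorem~\ref{thm:matrix} does not extend to the critical density: for square
matrices and $d=1$, Tucci and Whiting \cite{TW} showed that the smallest
singular value is exponentially small in $\sqrt n$.
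\end{rem}

\section{Approximation of smooth periodic functions}

We return to the class $F$. For the sharp order and the lower bounds we assume
that
\begin{equation}\label{eq:doubling}
 s(t^2)\preccurlyeq s(t)\qquad\text{for } t\ge1 .
\end{equation}
This allows every power of the logarithm, and so it leaves room on both sides of
the threshold.

\begin{thm}\label{thm:main}
Let $s\colon[1,\infty)\to(d/2,\infty)$ be non-decreasing, and let $N_n$ consist
of the function values at the first $n$ points of an independent uniform
sequence in $\T^d$. The following holds for $L_2$-approximation on $F$.
\begin{enumerate}
\item[(a)] The sequence $\lambda_n^*$ is bounded. It tends to one if $s$ is
unbounded.
\item[(b)] If $s(n)^d/\log n\to\infty$, then $\lambda_n\to1$ almost surely. If
moreover $d\ge2$ and $s(t)\preccurlyeq t$, then also $\overline\lambda_n\to1$.
\item[(c)] Assume \eqref{eq:doubling}. Then
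\[
 \overline\lambda_n\asymp1+\frac{\log n}{s(n)^d},
\]
and $\lambda_n$ satisfies the same two-sided estimate with high probability. The
lower bounds remain true for independent points with any common distribution,
which may depend on $n$.
\item[(d)] Assume \eqref{eq:doubling} and let $A>0$. There is $\eps>0$ such
that, as $n\to\infty$ through integers with $s(n)^d\le A\log n$, we have
$\lambda_n\ge1+\eps$ with high probability and eventually
$\overline\lambda_n\ge1+\eps$.
\end{enumerate}
In particular, under \eqref{eq:doubling}, $\lambda_n\to1$ in probability if and
only if $s(n)^d/\log n\to\infty$.
\end{thm}

Statements like (a) are known from subsampling \cite{BSU,DKU}. We include it
because it shows that the losses in (c) and (d) are due to the randomness of the
points when $s$ is unbounded.

Put $t_n=(n/v_d)^{1/d}$, so that a radius $1/\omega(t)$ corresponds to the
oversampling factor $(t_n/t)^d$. We often use that
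\begin{equation}\label{eq:ratio}
 (t/u)^{s(u)}\le\omega(t)/\omega(u)\le(t/u)^{s(t)}
 \qquad\text{for }1\le u\le t .
\end{equation}
Condition \eqref{eq:doubling} implies that $s(t)$ and $\log\omega(t)$ grow at
most like a power of $\log t$, and that
\begin{equation}\label{eq:slow}
 s(t)\asymp s(n)\qquad\text{uniformly for } n^{1/(2d)}\le t\le n^4 .
\end{equation}

\subsection{Upper bounds}

We first turn \eqref{eq:norming} into a bound for the radius.

\begin{lemma}\label{lem:tail}
Let $t\ge1$ and let $R$ be larger than a suitable constant. Suppose that the set
$X=\{tx_1,\dots,tx_n\}+t\Z^d$ satisfies \eqref{eq:norming} for all
$t\Z^d$-periodic functions in $\cB_{B_1}$. Then $r(N_n)\le e^{2R}/\omega(t)$.
\end{lemma}

\begin{proof}
Let $f\in F$ with $N_n(f)=0$. Write $f(\cdot/t)=g+\sum_{j\ge0}g_j$, where $g$
has spectrum in $B_1$ and $g_j$ has spectrum in $B_{2^{j+1}}\setminus B_{2^j}$.
The series converges uniformly, and
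\[
 \norm{g_j}_2\le1/\omega(2^jt)\le2^{-js(1)}/\omega(t).
\]
Let $\Phi$ be a Schwartz function with $\widehat\Phi=1$ on $B_2$, and put
$\Phi_j=2^{jd}\Phi(2^j\cdot)$. Then $g_j=g_j*\Phi_j$, so
$|g_j|^2\le C\,|g_j|^2*|\Phi_j|$ by the Cauchy--Schwarz inequality. The function
$u\mapsto\sup_{\norm v_\infty\le R}|\Phi_j(u+v)|$ has integral at most
$C(2^jR)^d$. Therefore
$\norm{M_Rg_j}_2\le C(2^jR)^{d/2}\norm{g_j}_2$. On $X$ we have
$g=-\sum_jg_j$. Since $s(1)>d/2$, we obtain
\[
 \norm f_2\le e^R\sum_{j\ge0}\norm{M_Rg_j}_2+\frac1{\omega(t)}
 \le\frac{CR^{d/2}e^R+1}{\omega(t)}\le\frac{e^{2R}}{\omega(t)} .
\]
The claim follows from \eqref{eq:radius}.
\end{proof}

\begin{prop}\label{prop:upper}
Let $\eps>0$. There is $C_1\ge2$ such that, if
$\rho=n/t^d\ge(1+\eps)v_d$, $C_1\le R\le t$ and $\rho R^d\ge C_1\log n$, then
\[
 \PP\big[r(N_n)>e^{2R}/\omega(t)\big]\le C_1n^{-2}.
\]
If in addition $\rho R^{d-1}\ge C_1$, then
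$\E[r(N_n)]\le C_1\big(e^{2R}/\omega(t)+e^{-n/C_1}\big)$.
\end{prop}

\begin{proof}
Let $R\le S\le t$. If $C_1$ is large, Proposition~\ref{prop:norming} with
$\Omega=B_1$ and $k=t$ and Lemma~\ref{lem:tail} give
\[
 \PP\big[r(N_n)>e^{2S}/\omega(t)\big]\le Cn\exp(-c\rho S^d)
 \le Cn^{-2}\exp(-c\rho S^d/2).
\]
This contains the first claim. Under the additional assumption, the right-hand
side is at most $Ce^{-3S}$. We use this for $S=R,R+1,\dots$ as long as $S\le t$.
The last of these values is at least $t/2$, and there the right-hand side is at
most $Ce^{-c'n}$. Since always $r(N_n)\le1$, we get
\[
 \E[r(N_n)]\le\frac1{\omega(t)}
 \Big(e^{2R}+C\sum_{j\ge0}e^{2(R+j+1)-3(R+j)}\Big)+Ce^{-c'n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(a), (b) and of the upper bounds in (c)]
Recall that all oversampling factors are at least $1-o(1)$.

For (a), fix $\eps>0$ and a large $k$, and let
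$n_0=\lceil(1+\eps)v_dk^d\rceil\le(1+2\eps)v_dk^d$. For $n_0$ points,
$\Omega=B_1$ and $R=k$, the event in Proposition~\ref{prop:norming} has positive
probability. Fix a set $X$ from this event. Given a large $n$, let $j$ be
maximal with $n_0j^d\le n$ and put $t=jk$. The set $X/t$ has at most $n$ points
modulo $\Z^d$, so $r(N_n^*)\le e^{2k}/\omega(t)$ by Lemma~\ref{lem:tail}. By
\eqref{eq:ratio}, this is at most $1/\omega(at)$ if $a\in(0,1)$ is fixed with
$a^{-s(at)}\ge e^{2k}$. Then $\limsup\lambda_n^*\le(1+2\eps)a^{-d}$. A small $a$
is always admissible. If $s$ is unbounded, every $a<1$ is admissible for large
$n$.

For (b), fix $\eps\in(0,1/4)$. We apply Proposition~\ref{prop:upper} with
$t=(1-\eps)t_n$ and with $R$ a large multiple of $(\log n)^{1/d}$. By
\eqref{eq:ratio} and the assumption on $s$, we have for large $n$ that
\[
 \frac{\omega(t)}{\omega((1-2\eps)t_n)}\ge e^{\eps s(t_n/2)}\ge2C_1e^{2R}.
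\]
The Borel--Cantelli lemma gives $\limsup\lambda_n\le(1-2\eps)^{-d}$ almost
surely. If $d\ge2$, then $\rho R^{d-1}\to\infty$. If also $s(t)\preccurlyeq t$,
then $\log\omega(t)\preccurlyeq n^{1/d}=o(n)$, so that
$e^{-n/C_1}\le1/\omega(t)$ for large $n$. The same bound then follows for
$\overline\lambda_n$.

For (c), we apply Proposition~\ref{prop:upper} with $\eps=1$,
\[
 R=2C_1s(n)\qquad\text{and}\qquad
 t=a\,t_n\Big(1+\frac{\log n}{s(n)^d}\Big)^{-1/d}.
\]
Here $\rho\ge v_da^{-d}$ and $\rho R^d\ge v_da^{-d}\log n$. So all assumptions
hold for large $n$ if $a>0$ is a small constant. Moreover,
$e^{-n/C_1}\le1/\omega(t)$ for large $n$. Hence $\E[r(N_n)]$, and with high
probability $r(N_n)$, are at most $2C_1e^{2R}/\omega(t)$. By \eqref{eq:ratio}
and \eqref{eq:slow}, this is at most $1/\omega(a't)$ for a small constant
$a'>0$.
\end{proof}

\subsection{Lower bounds}

In this subsection we assume \eqref{eq:doubling}. We need cut-off functions that
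are adapted to $H$ and build them in the usual way, by repeated convolution. A
function supported in $Q_1$ is identified with its periodization.

\begin{lemma}\label{lem:cutoff}
There is $C>0$ with the following property. For $0<h\le1/2$ and $\ell\in\N$, put
$b=2\sqrt d\,\ell/h$. There is a continuous function $\chi\colon\R^d\to[0,1]$
that equals one on $Q_h$, is supported in $Q_{2h}$, and satisfies
\[
 \norm{\chi g}_H\le C\,h^d(\kappa+b)^{d/2}\,\omega(\kappa+b)\,\norm g_A
\]
whenever $\kappa\ge0$, $\ell\ge s((\kappa+b)^2)$, and $g$ has spectrum in
$B_\kappa$.
\end{lemma}

\begin{proof}
Let $\chi$ be the convolution of $\mathbf 1_{Q_{3h/2}}$ with $\ell$ copies of
the uniform distribution on $Q_{h/(4\ell)}$ and with the uniform distributions
on $Q_{h/(8j^2)}$ for all $j\in\N$. The side lengths of these small cubes sum to
less than $h/2$. The Fourier transform of the uniform distribution on $Q_a$ is
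bounded by $\min\{1,1/(\pi a\norm\xi_\infty)\}$. Hence
\[
 |\widehat\chi(\xi)|\le Ch^d\min\{1,(b/|\xi|)^\ell\}\,
 \exp\big(-2c\sqrt{h|\xi|}\,\big).
\]
Put $\tau=\kappa+b$ and note that $\tau\ge1/h\ge2$. We claim that
\[
 \omega(\kappa+u)\,\min\{1,(b/u)^\ell\}\,\exp\big(-c\sqrt{hu}\,\big)
 \le C\omega(\tau)\qquad\text{for all }u\ge0 .
\]
This is clear for $u\le b$. If $u>b$ and $\kappa+u\le\tau^2$, then
\eqref{eq:ratio} gives
$\omega(\kappa+u)/\omega(\tau)\le((\kappa+u)/\tau)^\ell\le(u/b)^\ell$. If
$t=\kappa+u>\tau^2$, then $hu\ge t/(2\tau)\ge\sqrt t/2$, and the claim holds
because $\log\omega(t)$ grows at most like a power of $\log t$.

For $m\in\Z^d$ and $u=\max\{|m|-\kappa,0\}$, we have
$|\widehat{\chi g}(m)|\le\norm g_A\sup_{|\xi|\ge u}|\widehat\chi(\xi)|$. So
\[
 \omega(|m|)\,|\widehat{\chi g}(m)|
 \le Ch^d\omega(\tau)\norm g_A\exp\big(-c\sqrt{hu}\,\big).
\]
The squares of the last factor sum to at most $C(\kappa+1/h)^d\le C\tau^d$.
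\end{proof}

In both remaining proofs we take $\ell=\lceil s(n^4)\rceil\asymp s(n)$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}\,(c)]
We may assume that $s(n)^d\le\log n$, since otherwise the bound $1-o(1)$ is
enough. By Lemma~\ref{lem:hole}, with high probability there is an empty cube of
side length $2h\asymp(\log(n)/n)^{1/d}$. A translate of $\chi$ then vanishes at
all points. Here $b\asymp s(n)(n/\log n)^{1/d}$ lies between $n^{1/(2d)}$ and
$n^2$ for large $n$. So $\ell\ge s(b^2)$ and $s(b)\asymp\ell$.
Lemma~\ref{lem:cutoff} with $g=1$ and $\kappa=0$, followed by \eqref{eq:ratio},
yields
\[
 r(N_n)\ge\frac{h^{d/2}}{Ch^db^{d/2}\omega(b)}
 \ge\frac{c\,\ell^{-d/2}}{\omega(b)}\ge\frac2{\omega(C'b)}
\]
with a large constant $C'$. Thus $\E[r(N_n)]\ge1/\omega(C'b)$ for large $n$.
Finally, $(t_n/b)^d\asymp\log(n)/s(n)^d$.
\end{proof}

For large $A$, a bump inside the hole is too rough to prove (d). We use instead
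a function of low frequency that has a peak in the hole and is exponentially
small outside. Its values at the surrounding points have to be corrected to
zero, with frequencies only slightly above the critical one. The next lemma
makes this possible. It uses the integrality of a determinant to control small
singular values, an idea that is familiar from L\"uck's approximation theorem
\cite{Lu}.

\begin{lemma}\label{lem:interpolation}
Let $\kappa>0$ and $0<\mu<v_d\kappa^d$. Call a finite set $Y\subset Q_L$
\emph{good} if, for all data $(z_y)_{y\in Y}$, there is a trigonometric
polynomial $g$ with frequencies in $\Lambda=B_\kappa\cap L^{-1}\Z^d$ such that
\[
 g(y)=z_y\quad\text{for }y\in Y\qquad\text{and}\qquad
 \norm g_A\le e^{2\sqrt L}\max_{y\in Y}|z_y| .
\]
A Poisson process of intensity $\mu$ in $Q_L$ is good with probability at least
$\exp(-o(L^d))$, as $L\to\infty$.
\end{lemma}

\begin{proof}
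Let $D=\#\Lambda=(v_d\kappa^d+o(1))L^d$ and
$w(y)=(e(\xi\cdot y))_{\xi\in\Lambda}$, so that $|w(y)|=\sqrt D$. Take
independent uniform points $y_1,\dots,y_D$ in $Q_L$. Let $\Delta_j$ be the
distance from $w(y_j)$ to the span of $w(y_1),\dots,w(y_{j-1})$. Then
\[
 \Delta_1\cdots\Delta_D=|\det(w(y_1),\dots,w(y_D))|.
\]
The determinant is a non-zero Laurent polynomial with integer coefficients in
$dD$ independent variables that are uniformly distributed on the unit circle.
The logarithm of the modulus of such a polynomial has non-negative mean. Indeed,
by Jensen's formula, this mean does not increase if the polynomial is replaced
by its leading coefficient in one variable, and after $dD$ such steps a non-zero
integer remains. So the numbers
\[
 a_j=\E\big[\log(\sqrt D/\Delta_j)\big]\ge0
 \qquad\text{satisfy}\qquad \sum_{j\le D}a_j\le\tfrac12D\log D .
\]
They are non-decreasing, because the points are exchangeable and a larger span
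can only reduce the distance. Thus $a_j\le\log(D)/(2\gamma)$ for
$j\le(1-\gamma)D$ and $0<\gamma<1$.

Now let $Y$ be the Poisson process. For a small fixed $\gamma$, it has at most
$(1-\gamma)D$ points with high probability. Call $y\in Y$ \emph{bad} if $w(y)$
has distance less than $\sqrt D\,e^{-\sqrt L}$ from the span of the vectors of
all other points. Given $\#Y=j\le(1-\gamma)D$, each point is bad with
probability at most $a_j/\sqrt L$. The expected number of bad points is then
$O(L^{d-1/2}\log L)$. So for large $L$, with probability at least $1/2$, there
are at most $D$ points, and at most $q=\lfloor L^{d-1/4}\rfloor$ of them are
bad.

If $y$ is not bad, there is a polynomial with frequencies in $\Lambda$ that is
one at $y$, vanishes on the rest of $Y$, and has a coefficient vector of
Euclidean norm at most $e^{\sqrt L}/\sqrt D$. Its $A$-norm is at most
$e^{\sqrt L}$. Since $D\le e^{\sqrt L}$ for large $L$, deleting the bad points
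leaves a good set.

By the multivariate Mecke formula \cite[Theorem~4.4]{LP}, the expected number of
$j$-element subsets $Z\subset Y$ for which $Y\setminus Z$ is good equals
$\frac{(\mu L^d)^j}{j!}\,\PP[Y\text{ is good}]$. Consequently,
\[
 \frac12\le\PP[Y\text{ is good}]\,\sum_{j=0}^q\frac{(\mu L^d)^j}{j!}
 \le\PP[Y\text{ is good}]\cdot\exp\big(CL^{d-1/4}\log L\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(d)]
By (c), there is $a>0$ such that the claim holds, with $2$ in place of $1+\eps$,
along the integers with $s(n)^d\le a\log n$. So let
$a\log n\le s(n)^d\le A\log n$. Put
\[
 k=n^{1/d},\qquad \kappa_0=v_d^{-1/d},\qquad R=\big(\tfrac14\log n\big)^{1/d}.
\]
Then $t_n=\kappa_0k$ and $\ell\asymp s(n)\asymp R$. Let $\phi$ be the function
from Lemma~\ref{lem:peak} with spectrum in $B_{\kappa_0/2}$. Its constant, which
we call $c_0$, depends only on $d$. Fix $\eps\in(0,1/10)$ with
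$5\eps(4A)^{1/d}\le c_0/4$, so that $5\eps s(n)\le c_0R/4$. Let $L=\beta R$ and
$h=L/(2k)$, where the constant $\beta\ge2$ is so large that
$b=2\sqrt d\,\ell/h\le\eps t_n$.

We dilate the torus by $k$ and couple the dilated sample with a Poisson process
of intensity $1+\eps$ that contains it with high probability. We use
Lemma~\ref{lem:interpolation} with $\mu=1+\eps$ and $\kappa=(1+2\eps)\kappa_0$.
Consider a cube of side length $L$ and the concentric cube of side length $R$.
The small cube is empty with probability at least $e^{-2R^d}=n^{-1/2}$. Subsets
of good sets are good. Hence, independently of this event, the points in the
rest of the large cube form a translate of a good set with probability at least
$\exp(-o(L^d))=n^{-o(1)}$. The dilated torus contains at least $cn/\log n$
disjoint large cubes. So with high probability both events occur for one of
them. By translation, we may assume that it is $Q_L$.

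Let $Y$ be the set of Poisson points in $Q_L$. We have $\phi\le e^{-c_0R}$ on
$Y$. Thus there is a function $g$ with spectrum in $B_\kappa$ that agrees with
$\phi$ on $Y$ and satisfies
\[
 \norm g_\infty\le\norm g_A\le e^{2\sqrt L-c_0R}\le e^{-c_0R/2}
\]
for large $n$. With $\chi$ from Lemma~\ref{lem:cutoff}, the function
\[
 f(x)=\chi(x)\big(\phi(kx)-g(kx)\big)
\]
on $\T^d$ satisfies $N_n(f)=0$. Since $|f|\ge1/4$ on $B_{c_0/k}$, we have
$\norm f_2\ge ck^{-d/2}$. We apply Lemma~\ref{lem:cutoff} to the two terms
separately. Their spectra lie in the balls of radius $t_n/2$ and $(1+2\eps)t_n$
before multiplication by $\chi$, and so
\[
 \frac1{r(N_n)}\le\frac{\norm f_H}{\norm f_2}
 \le CL^d\Big(\omega\big(\tfrac35t_n\big)
 +e^{-c_0R/2}\,\omega\big((1+3\eps)t_n\big)\Big).
\]
Let $t=(1-\eps)t_n$. By \eqref{eq:ratio} and \eqref{eq:slow},
\[
 \omega\big(\tfrac35t_n\big)\le(2/3)^{s(3t_n/5)}\omega(t)\le e^{-cR}\omega(t),
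 \qquad
 \omega\big((1+3\eps)t_n\big)\le e^{5\eps s(n)}\omega(t)\le e^{c_0R/4}\omega(t).
\]
Since $L=\beta R\to\infty$, we conclude that $r(N_n)\ge2/\omega(t)$ with high
probability. Hence $\E[r(N_n)]\ge1/\omega(t)$ for large $n$. This completes the
proof, because $(t_n/t)^d\ge1+\eps$.
\end{proof}

\begin{rem}
We have not determined the value of $\lambda_n$ at the threshold, where $s(n)^d$
is a constant multiple of $\log n$. For $d=1$, part (b) makes no claim about the
expected radius. There, the tail bound of Proposition~\ref{prop:norming} is only
exponential in $R$, and near the critical density it does not compensate for the
factor $e^{R}$. Finally, the constants in Theorem~\ref{thm:matrix} that come out
of our proof deteriorate very quickly as $\rho$ approaches $|\Omega|$. It would
be interesting to know their true behavior.
\end{rem}

\end{document}
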